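# SHARP REMAINDER ESTIMATES FOR TREE BASED EXPANSIONS OF FEYNMAN–KAC PARTICLE MODELS WITH UNBOUNDED POTENTIALS

Claude

*Autonomous unpublished manuscript*

We study the expansion in powers of $1/N$ of the law of $q$ particles at time $n$, in an $N$-particle Feynman–Kac model with multinomial selection. The potentials may vanish and may be unbounded. The remainder after $m$ terms is at most $C(n/N)^m\mu$ in total variation. Here $\mu$ is an averaged moment of order $m+1$ of the maximal Feynman–Kac weights, assumed finite, and $C$ depends only on $m$ and $q$. For $q>m$ this bound is optimal up to the constant, jointly in $n$, $N$ and $\mu$. At a fixed horizon, and given moments of order $m$, we also bound the remainder by a truncated moment. For blocks of more than $m$ labeled ancestral lines, this truncated moment is the exact order of the largest remainder up to time $n$. For such blocks, moments of order $m+1$ are therefore necessary and sufficient for an expansion to order $m$ at all times up to $n$.

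## 0. Introduction

Consider $N$ particles that move according to a Markov transition and reproduce in proportion to a potential function. Such populations are used to simulate absorbed processes, optimal filters and ground states; see [6]. In these applications the potential is seldom bounded on both sides. A hard obstacle makes it vanish, a Gaussian likelihood makes it arbitrarily small, and an importance weight may have only a few moments. A single particle can then take over a generation, and the population can die out.

Del Moral, Patras and Rubenthaler [10] expanded the law $\mathbb P^N_{n,q}$ of $q$ particles at time $n$ to every order in $1/N$, with coefficients indexed by coalescent forests. Their Theorem 4.12 assumes that
$$0<\inf G_p\le\sup G_p<\infty \tag{0.1}$$
for each potential $G_p$, and it does not quantify the remainder in terms of the model or the horizon.

The first order term is analyzed in [7]. Chan, Del Moral and Jasra [4] obtain first order bounds of size $n/N$ when the Feynman–Kac weights are bounded above and below. Del Moral, Kohn and Patras [9] expand particle Gibbs kernels to every order on the scale $n/N$, under (0.1) and a stability condition. For potentials that are bounded above only, time-uniform $\mathbb L_p$ errors are proved in [8] under Lyapunov conditions. For unbounded weights and a single selection step, [1] bounds the bias under a second moment, and [5] identifies its first term under additional moment and inverse moment conditions. The extension to sequential models is left open in [5], Remark 1.1.

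In this article we remove (0.1) at every order and every horizon. Theorem 1.3 bounds the remainder after $m$ terms by $(n/N)^m$ times one moment of order $m+1$. The constant is independent of the model and of $n$, and no mixing or inverse moment is required. Theorem 1.4 gives, for a fixed horizon, the exact order of the largest remainder for blocks of more than $m$ labeled ancestral lines. Corollary 1.5 deduces that the moment condition is necessary for these blocks. We do not study the growth of the constants in $m$ and $q$.

The forest coefficients, and the idea of expanding the inverse of the normalizing constant, come from [10]. The polynomial moments used there can be infinite in our setting (Section 5), so two further ingredients are needed. The first is an inequality that dominates every tree with $c$ coalescences by moments of order $c+1$. The second is a pruned particle model, stopped by a single supermartingale, whose normalizing constants have all their moments bounded independently of the horizon. Cutting off large summands is classical for independent variables [11], as is the use of truncated moments to describe exact rates [12].

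Section 1 presents the models and the results. Section 2 contains the estimates on trees. Section 3 proves the nonasymptotic upper bound, and Section 4 treats exact orders and lower bounds. Section 5 lists some consequences.

*Notation.* We write $[r]=\{1,\dots,r\}$ and
$$(N)_k=N(N-1)\cdots(N-k+1)=\sum_l s(k,l)N^l .$$
The number of blocks of a partition $\pi$ is $|\pi|$. For a measure $\nu$ we set $\nu(f;A)=\nu(f1_A)$ and $\|\nu\|=\sup_{|f|\le1}|\nu(f)|$. Inequalities between nonnegative functions are understood in $[0,\infty]$. The value of a constant $C$ may change from line to line.

## 1. Feynman–Kac models with unbounded potentials

### 1.1. Definitions

Fix a horizon $n\ge1$. We are given measurable spaces $E_p$, a probability $\eta_0$ on $E_0$, Markov kernels $M_{p+1}$ from $E_p$ to $E_{p+1}$, and measurable potentials $G_p:E_p\to[0,\infty)$. Put
$$Q_{p+1}(x,dy)=G_p(x)M_{p+1}(x,dy),\qquad Q_{p,k}=Q_{p+1}\cdots Q_k,\qquad \gamma_k=\eta_0Q_{0,k},$$
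with $Q_{p,p}$ the identity. Our only standing assumption is that $0<\gamma_k(1)<\infty$ for $k\le n$, so that $\eta_k=\gamma_k/\gamma_k(1)$ is defined.

Multiplying $G_p$ by a positive constant changes neither $\eta_k$ nor the law of the particles. We therefore normalize the potentials so that $\gamma_k=\eta_k$.

**DEFINITION 1.1.** The weights, the maximal weights and their moments are
$$h_{p,k}=Q_{p,k}(1),\qquad H_p=H_{p,n}=\max_{p\le k\le n}h_{p,k},\qquad \mu_{n,m}=\frac1n\sum_{0\le p<n}\eta_p(H_p^{m+1}).$$

We have $\eta_p(h_{p,k})=1$ and $H_p\ge1$. Hence $\mu_{n,m}\ge1$, and $\mu_{n,0}$ is always finite.

### 1.2. Particle models

Start with $\nu_0=\eta_0$ and write $Z_p=\nu_p(1)$. If $Z_p>0$, draw $\xi_p^1,\dots,\xi_p^N$ conditionally independently from $\nu_p/Z_p$, and set
$$\eta_p^N=\frac1N\sum_i\delta_{\xi_p^i},\qquad \gamma_p^N=Z_p\eta_p^N,\qquad \nu_{p+1}=\gamma_p^NQ_{p+1}.$$
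If $Z_p=0$, the population is extinct and these three measures are zero. This is the particle model of [10]: each particle chooses a parent in proportion to the potential and then moves.

By induction, $\mathbb E\gamma_p^N=\mathbb E\nu_p=\gamma_p$. For $q\le N$ the block law is
$$\mathbb P^N_{n,q}(F)=\mathbb E\big(F(\xi_n^1,\dots,\xi_n^q);Z_n>0\big)=\mathbb E\big(Z_n^{-q}\nu_n^{\otimes q}(F);Z_n>0\big). \tag{1.1}$$

The *genealogical version* of a model has states $(\ell,x_0,\dots,x_p)$ at time $p$. The label $\ell$ is uniform on $[0,1]$, independent of $x_0$, and never changes. The potential is $G_p(x_p)$, and a transition appends a state drawn from $M_{p+1}(x_p,\cdot)$. This is again a Feynman–Kac model, with the same weights and moments. Its particles are the ancestral lines of the original ones. Almost surely, two lines carry the same label exactly when they have the same initial ancestor.

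### 1.3. Expansion formulas

For a partition $\pi$ of $[r]$, let $\pi(i)$ be the least element of the block of $i$, and put $D_\pi F(x_1,\dots,x_r)=F(x_{\pi(1)},\dots,x_{\pi(r)})$. Sorting $r$-tuples of particles according to their coincidences gives
$$\mathbb E\big((\gamma_p^N)^{\otimes r}(F)\mid\nu_p\big)=\sum_\pi\frac{(N)_{|\pi|}}{N^r}\,\nu_p^{\otimes r}(D_\pi F)=\sum_{e\ge0}N^{-e}\nu_p^{\otimes r}(L_eF). \tag{1.2}$$
Here
$$L_e=\sum_{\pi:\ r-|\pi|\le e}s(|\pi|,r-e)D_\pi\quad\text{for } e<r,$$
and $L_e=0$ for $e\ge r$. In particular, $L_0$ is the identity.

A *forest* is a sequence $\mathbf f=(\pi_0,\dots,\pi_{n-1})$ of partitions of $[r]$. Its *degree* is $\sum_p(r-|\pi_p|)$, and its measure is
$$\Delta^{\mathbf f}=\eta_0^{\otimes r}D_{\pi_0}Q_1^{\otimes r}\cdots D_{\pi_{n-1}}Q_n^{\otimes r}.$$
The formal coefficient of $N^{-c}$ in $\mathbb E\nu_n^{\otimes r}$ is
$$\Gamma_{r,c}=\sum_{e_0+\dots+e_{n-1}=c}\eta_0^{\otimes r}L_{e_0}Q_1^{\otimes r}\cdots L_{e_{n-1}}Q_n^{\otimes r}.$$
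It is a linear combination of forest measures of degree at most $c$. Section 2 shows that these measures are finite when $\mu_{n,c}<\infty$.

**DEFINITION 1.2.** When $\mu_{n,c}<\infty$, we set
$$\partial^c\mathbb P_{n,q}=\sum_{l=0}^{2c}\binom{q+l-1}{l}\Theta_{l,c},\qquad \Theta_{l,c}(F)=\sum_{i=0}^l(-1)^i\binom li\Gamma_{q+i,c}(F\otimes1^{\otimes i}).$$
When $\mu_{n,m-1}<\infty$, the remainder after $m$ terms is
$$\mathcal R^N_{n,q,m}=\mathbb P^N_{n,q}-\sum_{0\le c<m}N^{-c}\,\partial^c\mathbb P_{n,q}.$$

We have $\partial^0\mathbb P_{n,q}=\eta_n^{\otimes q}$. Under (0.1), the next theorem and uniqueness of asymptotic expansions identify these measures with the derivatives of [10].

**THEOREM 1.3.** *For all $m,q\ge1$ there is a constant $C_{m,q}$ with the following property. For every model, every $n\ge1$ with $\mu_{n,m}<\infty$, and every $N\ge q$,*
$$\|\mathcal R^N_{n,q,m}\|\le C_{m,q}\Big(\frac nN\Big)^m\mu_{n,m}. \tag{1.3}$$
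*Conversely, for every $\lambda\ge1$ there is a model with $\lambda^m\le\mu_{n,m}\le2\lambda^m$ such that*
$$\|\mathcal R^N_{n,q,m}\|\ge\Big(\frac{n\lambda}{8N}\Big)^m\qquad\text{whenever } m<q\le N \text{ and } n\lambda\le N. \tag{1.4}$$

For an individual model at a fixed horizon, the relevant quantity is the truncated moment
$$\varepsilon_{n,m}(N)=N^{-m}\sum_{0\le p<n}\eta_p\big(H_{p,n}^m\,(H_{p,n}\wedge N)\big).$$

**THEOREM 1.4.** *Fix a model and $m,n,q\ge1$ with $\mu_{n,m-1}<\infty$. As $N\to\infty$,*
$$\|\mathcal R^N_{n,q,m}\|=O(\varepsilon_{n,m}(N))\qquad\text{and}\qquad \varepsilon_{n,m}(N)=o(N^{1-m}). \tag{1.5}$$
*For the genealogical version, and for $q>m$, we have moreover*
$$\max_{1\le k\le n}\|\mathcal R^N_{k,q,m}\|\asymp\varepsilon_{n,m}(N). \tag{1.6}$$
*The implied constants may depend on the model and on $m,n,q$.*

**COROLLARY 1.5.** *For $m,n\ge1$, consider the following statements.*

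(i) *$\eta_p(h_{p,k}^{m+1})<\infty$ for all $0\le p<k\le n$.*

(ii) *For all $1\le k\le n$ and $q\ge1$, the measures $\partial^c\mathbb P_{k,q}$, $c\le m$, are defined and*
$$\Big\|\mathbb P^N_{k,q}-\sum_{c\le m}N^{-c}\partial^c\mathbb P_{k,q}\Big\|=o(N^{-m}).$$

(iii) *For all $1\le k\le n$, there are finite signed measures $\alpha_{k,c}$ such that*
$$\Big\|\mathbb P^N_{k,m+1}-\sum_{c<m}N^{-c}\alpha_{k,c}\Big\|=O(N^{-m}).$$

*For every model,* (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii). *For its genealogical version, the three statements are equivalent.*

A converse needs some record of the past. Indeed, if the potentials are positive and no $M_p(x,\cdot)$ depends on $x$, then $\mathbb P^N_{n,q}=\eta_n^{\otimes q}$ whatever the tails of the weights.

## 2. Integral estimates on trees

### 2.1. A domination inequality

Let $T\subset\{0,\dots,n\}$ contain $n$. For $j\le n$, an integer $c\ge0$ and $\lambda\ge0$, put
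$$H_j^T=\max_{k\in T,\,k\ge j}h_{j,k},\qquad u^{(\lambda)}_{j,c}=\sum_{t\in T,\,t\ge j}Q_{j,t}\big((H_t^T)^{c+1}1_{\{H_t^T>\lambda\}}\big),\qquad u_{j,c}=u^{(0)}_{j,c}.$$
At a fixed point $x\in E_j$, define a measure $K$ by
$$K(\psi)=\sum_{t\in T,\,t\ge j}Q_{j,t}\big(H_t^T\psi(H_t^T)\big)(x).$$
It is carried by $[1,\infty]$, because $H_t^T\ge1$ for $t\in T$. Its moment of order $c$ is $u_{j,c}(x)$. Bounding a maximum by a sum gives $K(1)\le|T|^2H_j^T(x)$. Hence, by Hölder's inequality,
$$u_{j,a}\le u_{j,a+1},\qquad u_{j,a}\le|T|^2(H_j^T)^{1-a/m}u_{j,m}^{a/m}\quad(0\le a\le m). \tag{2.1}$$

**LEMMA 2.1.** *For $j\in T$ and integers $a,b\ge0$,*
$$u_{j,a}\,u^{(\lambda)}_{j,b}\le3|T|^4u^{(\lambda)}_{j,a+b+1},\qquad 1_{\{H_j^T>\lambda\}}u_{j,a}\le2|T|^2u^{(\lambda)}_{j,a}.$$

PROOF. Fix $x$ and write $h=H_j^T(x)$. The term $t=j$ shows that $K\ge h\delta_h$, so we may assume $h<\infty$. Let $\psi(z)=z^{a+b+1}1_{\{z>\lambda\}}$. Then
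$$h\,y^az^b1_{\{z>\lambda\}}\le\psi(h\vee y\vee z)\le\psi(h)+\psi(y)+\psi(z).$$
Integration against $h^{-1}K(dy)K(dz)$ bounds $u_{j,a}u_{j,b}^{(\lambda)}$ by
$$|T|^4h\psi(h)+2|T|^2K(\psi)\le3|T|^4K(\psi).$$
If $h>\lambda$, then $u_{j,a}\le u_{j,a}^{(\lambda)}+\lambda^aK(1)$, and $\lambda^aK(1)\le|T|^2h^{a+1}\le|T|^2u_{j,a}^{(\lambda)}$. □

The *tree functions* associated with $T$ are generated by three rules.

- The constant $1$ on $E_k$, with $k\in T$, has degree $0$.
- If $g$ is a tree function on $E_{j+1}$, then $Q_{j+1}g$ is one on $E_j$, of the same degree.
- If $j\in T$ and $g,g'$ are tree functions on $E_j$ of degrees $a,b$, then $gg'$ is one of degree $a+b+1$.

We write $\hat g\le g$ for the function built in the same way with the potentials $\hat G_p=G_p1_{\{H_p\le N\}}$.

**LEMMA 2.2.** *A tree function $g$ of degree $c$ on $E_j$ satisfies $g\le Cu_{j,c}$. If $T=\{0,\dots,n\}$, then also $g\le\hat g+Cu_{j,c}^{(N)}$. The constants depend only on $c$ and $|T|$.*

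PROOF. The first bound holds with $C=(3|T|^4)^c$, by induction on the construction. The three rules are covered by $1\le u_{k,0}$, by $Q_{j+1}u_{j+1,c}\le u_{j,c}$, and by Lemma 2.1.

For the second bound, the induction hypothesis and the first bound give
$$Q_{j+1}g\le\hat Q_{j+1}\hat g+Cu_{j,c}^{(N)}+C1_{\{H_j>N\}}u_{j,c},$$
$$gg'\le\hat g\hat g'+C\big(u_{j,a}u_{j,b}^{(N)}+u_{j,a}^{(N)}u_{j,b}\big).$$
Lemma 2.1 concludes in both cases. □

### 2.2. Bounds on the coefficients

Let $F$ be a function on $E_n^r$ with $|F|\le1$. Put $U_{n,c}=F1_{\{c=0\}}$ and, for $j<n$,
$$U_{j,c}=\sum_{e_j+\dots+e_{n-1}=c}L_{e_j}Q_{j+1}^{\otimes r}\cdots L_{e_{n-1}}Q_n^{\otimes r}F,\qquad U'_{j,c}=Q_{j+1}^{\otimes r}U_{j+1,c}.$$
Thus $U_{j,c}=\sum_{a+e=c}L_eU'_{j,a}$ and $\Gamma_{r,c}(F)=\eta_0^{\otimes r}(U_{0,c})$.

Associate with $(e_p)$ a tuple $\mathbf t=(t_1,\dots,t_c)$ in which each $p$ occurs $e_p$ times. A superscript $\mathbf t$ will refer to the set $T=\{t_1,\dots,t_c,n\}$.

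At a time in $T$, the operator $D_\pi$ maps a tensor product of tree functions to another one. It multiplies the factors within each block and puts the constant $1$ in the freed coordinates, which raises the total degree by $r-|\pi|$. At most $c$ of the operators $L_{e_p}$ differ from the identity. Lemma 2.2 and the monotonicity in (2.1) therefore give
$$|U_{j,c}|+|U'_{j,c}|\le C_{r,c}\sum_{\mathbf t\in\{j,\dots,n-1\}^c}\ \sum_{c_1+\dots+c_r=c}u^{\mathbf t}_{j,c_1}\otimes\dots\otimes u^{\mathbf t}_{j,c_r}. \tag{2.2}$$
No cancellation is used in this bound. We also have
$$u^{\mathbf t}_{j,m}\le h_{j,n}+\sum_{i=1}^cQ_{j,t_i}(H_{t_i}^{m+1}). \tag{2.3}$$
If $\mu_{n,m}<\infty$ and $c\le m$, the integrals defining $U_{j,c}$ thus converge absolutely whenever all coordinates avoid a fixed $\eta_j$-null set. The particles almost surely avoid that set.

**PROPOSITION 2.3.** *Let $m\ge1$, $\mu_{n,m}<\infty$ and $c\le m$. Then the forest measures of degree $c$ are finite, $\Theta_{l,c}=0$ for $l>2c$, and*
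$$\|\partial^c\mathbb P_{n,q}\|\le C_{m,q}\,n^c\mu_{n,m}^{c/m}.$$

PROOF. Since $\eta_0(H_0^{\mathbf t})\le c+1$, (2.1) and Hölder's inequality bound the $\eta_0^{\otimes r}$-integral of each tensor product in (2.2) by $C\eta_0(u^{\mathbf t}_{0,m})^{c/m}$. By (2.3), the average of $\eta_0(u^{\mathbf t}_{0,m})$ over $\mathbf t$ is at most $1+c\mu_{n,m}$. This proves finiteness, and Jensen's inequality gives the norm bound.

Suppose next that the potentials are bounded. Iterating (1.2) shows that
$$\mathbb E\big((1-Z_n)^l\nu_n^{\otimes q}(F)\big)=\sum_cN^{-c}\Theta_{l,c}(F),$$
which is a polynomial in $1/N$. The variables $Z_p$ are bounded uniformly in $N$, and $Z_n-1=\sum_{p<n}(\gamma_p^N-\nu_p)(h_{p,n})$. By the Marcinkiewicz–Zygmund inequality, applied conditionally to each summand, the polynomial is $O(N^{-l/2})$. So $\Theta_{l,c}=0$ for $c<l/2$.

In general, apply this to the renormalized potentials $G_p\wedge\lambda$ and let $\lambda\to\infty$. The normalizing factors tend to one, and the forest measures of degree at most $m$ converge by monotone convergence. □

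## 3. Nonasymptotic expansions

This section proves (1.3). Put $\theta=n/N$ and $\delta=\theta^m\mu_{n,m}$. Proposition 2.3 gives $N^{-c}\|\partial^c\mathbb P_{n,q}\|\le C\delta^{c/m}$, which settles the case $\delta>1$. We assume from now on that $\delta\le1$, and until Section 3.3 that $m\ge2$. No constant in this section depends on $n$, $N$ or the model.

### 3.1. A pruned particle model

We define a modified sequence of measures, again denoted by $\nu_j$, with $\nu_0=\eta_0$ and $Z_j=\nu_j(1)$. Set
$$v_j=\frac{\theta^m}{n}\sum_{j\le t<n}Q_{j,t}(H_t^{m+1}),\qquad b_j=\frac{\theta^m}{n}\nu_j(H_j^{m+1}),\qquad W_j=\sum_{l<j}b_l+\nu_j(v_j),$$
$$\sigma=n\wedge\min\{j:W_j>1\},\qquad A_j=\{x:Z_jH_j(x)\le N\}.$$
If $j<\sigma$ and $Z_j>0$, we draw $N$ particles from $\nu_j/Z_j$ as before, and keep only those in $A_j$:
$$\nu_{j+1}=\frac{Z_j}{N}\sum_i1_{A_j}(\xi_j^i)\,\delta_{\xi_j^i}Q_{j+1}.$$
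Otherwise $\nu_{j+1}=0$. Let $\mathcal F_j$ be generated by the generations before $j$, so that $\nu_j$ is $\mathcal F_j$-measurable.

Since $\mathbb E(\nu_{j+1}\mid\mathcal F_j)\le\nu_jQ_{j+1}$, the process $W$ is a nonnegative supermartingale with $W_0=\delta$. With $V=\sum_{j<\sigma}b_j$, it follows that
$$\mathbb EW_j\le\delta,\qquad \mathbb P(\sigma<n)\le\mathbb E(W_\sigma;\sigma<n)\le\delta,\qquad V\le1,\qquad \mathbb EV\le\delta. \tag{3.1}$$
Define also
$$S_k=\max_{j\le k}\nu_j(h_{j,k})\ge1\vee Z_k,\qquad \beta_j=(Z_j/N)^m\nu_j(H_j^{m+1})=n^{1-m}Z_j^mb_j.$$
Because $m\ge2$, we have
$$\sum_{j<\sigma}\beta_j\le V\,\frac1n\sum_{j<n}S_j^m. \tag{3.2}$$

**LEMMA 3.1.** *Let $R\ge2m$. The following hold with constants depending only on $m$ and $R$.*

(a) *If $0\le X\le1$ and $\mathbb EX\le\delta$, then $\mathbb E(XS_k^R)\le C\delta$ for all $k\le n$.*

(b) *$\mathbb E|Z_n-1|^R\le C\delta$.*

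(c) *The pruned and original models can be coupled so that their measures $\nu_n$ differ with probability at most $C\delta$.*

PROOF. For $j\le k$, write
$$\nu_j(h_{j,k})=1+J^k_j-\sum_{l<j\wedge\sigma}\nu_l(h_{l,k};A_l^c)-1_{\{\sigma<j\}}\nu_\sigma(h_{\sigma,k}). \tag{3.3}$$
Here $J^k$ is the martingale obtained by centering and summing the variables $(Z_l/N)(h_{l,k}1_{A_l})(\xi_l^i)$, for $l<j\wedge\sigma$ and $i\le N$. These variables lie in $[0,1]$. Hence $Y_k=\max_{j\le k}|J_j^k|$ is bounded, and $S_k\le1+Y_k$.

We use the Burkholder–Rosenthal inequality [3]. For a martingale $J$ started at $0$, with increments $d_i$ and predictable variation $\langle J\rangle$, it states that
$$\mathbb E\max|J|^R\le C_R\Big(\mathbb E\langle J\rangle^{R/2}+\sum_i\mathbb E|d_i|^R\Big).$$
We apply it with the particles revealed one at a time. Let $\bar S=(n^{-1}\sum_{l<n}S_l^R)^{1/R}$. By Hölder's inequality,
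$$\nu_l(h_{l,k}^2)\le S_k^{1-1/m}(nb_l)^{1/m}/\theta .$$
A second application, now to the sum over $l$, gives
$$\langle J^k\rangle\le\sum_{l<k\wedge\sigma}\frac{Z_l}N\nu_l(h_{l,k}^2)\le S_k^{1-1/m}\,\frac1n\sum_{l<\sigma}Z_l(nb_l)^{1/m}\le S_k^{1-1/m}\,\bar S\,V^{1/m}.$$
Since $R\ge m+1$ and the variables lie in $[0,1]$, the conditional $R$th moments of the increments of generation $l$ sum to at most $C\beta_l$.

Put $R'=R(1-1/(2m))$, so that $m\le R'<R$. From (3.2) and $V\le1$ we obtain
$$\mathbb EY_k^R\le C\,\mathbb E\big(V(S_k\vee\bar S)^{R'}\big).$$
For every $\kappa>0$ we have $(1+y)^{R'}\le C_\kappa+\kappa y^R$ on $[0,\infty)$. Therefore
$$\max_k\mathbb EY_k^R\le CC_\kappa\delta+2C\kappa\max_k\mathbb EY_k^R.$$
Choosing $\kappa$ small gives $\max_k\mathbb EY_k^R\le C\delta$. Assertion (a) follows from $XS_k^R\le2^R(X+Y_k^R)$.

Next, $\nu_l(h_{l,n};A_l^c)\le\beta_l$. So (3.3) yields
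$$|Z_n-1|\le Y_n+\sum_{l<\sigma}\beta_l+S_n1_{\{\sigma<n\}}.$$
By (3.2), the $R$th power of the middle term is at most $Vn^{-1}\sum_lS_l^{mR}$. Now (a), applied with $X=V$ and with $X=1_{\{\sigma<n\}}$, proves (b).

Finally, run the two models with the same particles until they separate. The conditional probability of discarding a particle at a time $l<\sigma$ with $Z_l>0$ is at most $N\nu_l(A_l^c)/Z_l\le\beta_l$. The probability of separation is thus at most
$$\mathbb P(\sigma<n)+\mathbb E\sum_{l<\sigma}\beta_l\le C\delta.\qquad\square$$

### 3.2. Expansion of the pruned tensor measures

**PROPOSITION 3.2.** *For the pruned model and $|F|\le1$,*
$$\Big|\mathbb E\nu_n^{\otimes r}(F)-\sum_{c<m}N^{-c}\Gamma_{r,c}(F)\Big|\le C_{m,r}\,\delta.$$

PROOF. Put $\Psi_j=\sum_{c<m}N^{-c}\nu_j^{\otimes r}(U_{j,c})$. We must bound $\mathbb E\Psi_n-\Psi_0$, and we do so one increment at a time.

*Step 1: sums over coalescence times.* For $\mathbf t\in\{j,\dots,n-1\}^a$, let
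$$\Sigma_{\mathbf t}=S_n+\sum_iS_{t_i}\ge1\vee\nu_j(H_j^{\mathbf t}),\qquad \Lambda=S_n^{rm}+\frac1n\sum_{k<n}S_k^{rm}.$$
Give each $\mathbf t$ the mass $n^{-a}$; the total mass is at most one. The integral of $\Sigma_{\mathbf t}^{rm}$ is at most $C\Lambda$. By (2.3), that of $\theta^m\nu_j(u^{\mathbf t}_{j,m})$ is at most
$$\theta^mS_n+a\nu_j(v_j)\le C\Lambda(\delta+W_j).$$
For $a<m$ we have $1/m+a/m\le1$, so Hölder's inequality gives
$$N^{-a}\sum_{\mathbf t}\Sigma_{\mathbf t}^r\,\nu_j(u^{\mathbf t}_{j,m})^{a/m}\le C\Lambda(\delta+W_j)^{a/m}. \tag{3.4}$$

*Step 2: the stopping time.* By (2.1), (2.2) and (3.4),
$$|\Psi_j|\le C\Lambda(1+W_j)^{1-1/m}\le C(\Lambda^m+W_j).$$
In particular, $\Psi_j$ is integrable. On $\{\sigma<n\}$, the increment at time $\sigma$ is $-\Psi_\sigma$ and the later increments vanish. By Jensen's inequality, Lemma 3.1(a) and (3.1),
$$\mathbb E(|\Psi_\sigma|;\sigma<n)\le C\delta.$$

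*Step 3: one sampling step.* On $\{j<\sigma\}$, formula (1.2) gives
$$\begin{aligned}\mathbb E(\Psi_{j+1}\mid\mathcal F_j)-\Psi_j={}&\sum_{a<m\le a+e}N^{-a-e}\nu_j^{\otimes r}L_e\big(1_{A_j^r}U'_{j,a}\big)\\&-\sum_{a+e<m}N^{-a-e}\nu_j^{\otimes r}L_e\big((1-1_{A_j^r})U'_{j,a}\big).\end{aligned} \tag{3.5}$$
The estimates below also show that all the integrals involved converge absolutely.

Consider a partition $\pi$ occurring in $L_e$, so that $d=r-|\pi|\le e$. Consider also a term $\bigotimes_iu^{\mathbf t}_{j,a_i}$ in the bound (2.2) for $U'_{j,a}$. The $d$ freed coordinates integrate to $Z_j^d$. A block $B$ contributes one integral against $\nu_j$. With $a_B=\sum_{i\in B}a_i$, its integrand is bounded, by (2.1) and $H_j^{\mathbf t}\le H_j$, by
$$C\,(H_j^{\mathbf t})^{1-a_B/m}\,H_j^{|B|-1}\,(u^{\mathbf t}_{j,m})^{a_B/m}.$$
There are $d$ factors $H_j$ in total. We adjust their number to exactly $m-a$.

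- In the first sum of (3.5), all blocks are integrated over $A_j$. If $d>m-a$, we remove $d-(m-a)$ factors using $Z_jH_j\le N$. Since $d\le e$, the resulting power of $N$ is at most $N^{-m}$. If $d\le m-a$, we use $N^{-a-e}\le N^{-m}$ and insert factors $H_j\ge1$.
- In the second sum, we use $1-1_{A_j^r}(x)\le\sum_i(Z_jH_j(x_i)/N)^{m-a-e}$. This produces $N^{-m}$ and leaves $d+m-a-e\le m-a$ factors. We again insert the missing ones.

In all cases the remaining power of $Z_j$ is at most $m$. So each term is bounded by a bounded number of expressions
$$CN^{-m}S_j^m\prod_{B\in\pi}\nu_j\Big((H_j^{\mathbf t})^{1-a_B/m}H_j^{d_B}(u^{\mathbf t}_{j,m})^{a_B/m}\Big),\qquad \sum_Bd_B=m-a.$$
Since $a_B+d_B\le m$, Hölder's inequality bounds the factor indexed by $B$ by
$$\nu_j(H_j^{\mathbf t})^{1-(a_B+d_B)/m}\ \nu_j(H_j^{\mathbf t}H_j^m)^{d_B/m}\ \nu_j(u^{\mathbf t}_{j,m})^{a_B/m}.$$
The product over $B$ is therefore at most $\Sigma_{\mathbf t}^r\,\nu_j(H_j^{m+1})^{1-a/m}\,\nu_j(u^{\mathbf t}_{j,m})^{a/m}$.

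Sum over $\mathbf t$ using (3.4), and put $\Lambda_j=S_j^m\Lambda$. We find that (3.5) is at most, in absolute value,
$$C\sum_{a<m}\Lambda_j(\delta+W_j)^{a/m}(n^{1-m}b_j)^{1-a/m}\le C\Big(\frac{\Lambda_j^m(\delta+W_j)}n+b_j\Big). \tag{3.6}$$
For $a=0$, the last inequality uses $b_j\le W_j$ and $m\ge2$. For $1\le a<m$, it uses $n^{(1-m)(1-a/m)}\le n^{-a/m}$ and Young's inequality.

*Step 4: summation over time.* For a suitable $R=R(m,r)$,
$$\Lambda_j^m\le C\Big(S_j^R+S_n^R+\frac1n\sum_{k<n}S_k^R\Big).$$
Lemma 3.1(a) applies to $X=\frac12(\delta+W_j)1_{\{j<\sigma\}}$. Hence the first term on the right of (3.6) has expectation at most $C\delta/n$ on $\{j<\sigma\}$. The second terms sum to $V$, and $\mathbb EV\le\delta$. Together with Step 2, this proves the proposition. □

PROOF OF (1.3) FOR $m\ge2$. Let
$$\phi(z)=\sum_{l<2m}\binom{q+l-1}{l}(1-z)^l$$
be the Taylor polynomial of $z^{-q}$ at $1$. The polynomial $1-z^q\phi(z)$ vanishes to order $2m$ at $1$, so
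$$|1-z^q\phi(z)|\le C\big(|z-1|^{2m}+|z-1|^{2m+q}\big).$$
Let $|F|\le1$. By Lemma 3.1(c), we may use the pruned model in the last expression of (1.1), at a cost $C\delta$. Lemma 3.1(b) then gives
$$\big|\mathbb P^N_{n,q}(F)-\mathbb E\big(\phi(Z_n)\nu_n^{\otimes q}(F)\big)\big|\le C\delta.$$
Apply Proposition 3.2 to each term $Z_n^i\nu_n^{\otimes q}(F)=\nu_n^{\otimes(q+i)}(F\otimes1^{\otimes i})$. For $c<m$, the coefficient of $N^{-c}$ is $\sum_{l<2m}\binom{q+l-1}{l}\Theta_{l,c}(F)$. By Proposition 2.3, this equals $\partial^c\mathbb P_{n,q}(F)$. □

We now return to the original particle model. By Lemma 3.1(b) and (c), it satisfies
$$\mathbb P(|Z_n-1|>1/4)\le C_m(n/N)^m\mu_{n,m}\qquad(m\ge2). \tag{3.7}$$

### 3.3. Frozen lines and the first order

The next lemma combines the conditional particle model of [2] with Jensen's inequality. For a single line, this argument appears in Huggins and Roy [13].

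**LEMMA 3.3.** *In the genealogical version, put $\alpha_p(x)=N^{-1}\sum_{i\le q}H_p(x_p^i)$ for a block of lines $x=(x^1,\dots,x^q)$. Then*
$$\mathbb P^N_{n,q}(dx)\ge\Big(\frac{(N)_q}{N^q}\Big)^n\prod_{p<n}(1+\alpha_p(x))^{-q}\ \eta_n^{\otimes q}(dx).$$

PROOF. Restrict to the event that the $q$ particles have distinct ancestors in every generation. There are $((N)_q)^n$ choices for the indices of these ancestors. By symmetry, each choice contributes as much as the one in which every particle $i\le q$ always has parent $i$.

A given particle selects parent $i$ with probability $G_p(\xi_p^i)/(N\eta_p^N(G_p))$. The contribution of one choice is therefore
$$N^{-nq}\,\mathbb E^x(Z_n^{-q})\,\eta_n^{\otimes q}(dx).$$
Under $\mathbb E^x$ the first $q$ particles follow the lines $x$, the others are sampled as usual, and $Z_k=\prod_{p<k}\eta_p^N(G_p)$.

For $p<k$ we have
$$\mathbb E^x\nu_{p+1}(h_{p+1,k})\le\mathbb E^x\nu_p(h_{p,k})+\alpha_p\mathbb E^xZ_p .$$
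Thus $\mathbb E^xZ_k\le1+\sum_{p<k}\alpha_p\mathbb E^xZ_p$, and by induction $\mathbb E^xZ_n\le\prod_{p<n}(1+\alpha_p)$. Jensen's inequality concludes. □

PROOF OF (1.3) FOR $m=1$. The minorant in Lemma 3.3 also lies below $\eta_n^{\otimes q}$. We have $\eta_n^{\otimes q}(\alpha_p)=q\eta_p(H_ph_{p,n})/N$, so its mass is at least
$$1-\frac{nq^2}{2N}-\frac{nq^2\mu_{n,1}}N .$$
Hence $\|\mathbb P^N_{n,q}-\eta_n^{\otimes q}\|\le3q^2n\mu_{n,1}/N$. The same bound holds for the original model, whose laws are marginals of these. □

## 4. The exact order of the remainder

In Sections 4.1 and 4.3 the model and $m,n,q$ are fixed, and $N\to\infty$.

If some $\xi_p^i$ lies in $A$ and $Z_p\ge1/2$, then $\gamma_p^N(A)\ge1/(2N)$. Hence, whether or not the potentials are normalized,
$$\mathbb P(\exists i:\xi_p^i\in A)\le\mathbb P(Z_p<1/2)+2N\gamma_p(A). \tag{4.1}$$

### 4.1. Truncation of the potentials

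PROOF OF (1.5). Write $\varepsilon=\varepsilon_{n,m}(N)$. Dominated convergence gives $\varepsilon=o(N^{1-m})$. For $0\le c<m\le m'$, we have
$$N^{-c}\sum_{p<n}\eta_p(H_p^{c+1};H_p>N)\le\varepsilon,\qquad N^{-m'}\sum_{p<n}\eta_p\big((H_p\wedge N)^{m'+1}\big)\le\varepsilon. \tag{4.2}$$

Let hats refer to the potentials $\hat G_p=G_p1_{\{H_p\le N\}}$. Then $\hat\gamma_k\le\eta_k$, and
$$1-\hat\gamma_k(1)\le\sum_{p<k}\eta_p(h_{p,k};H_p>N)\le\varepsilon.$$
For large $N$ we thus have $\hat\eta_p\le2\eta_p$, and the normalized truncated model has maximal weights at most $2(H_p\wedge N)$. By (1.3) and (4.2), its remainder after $m$ terms is $O(\varepsilon)$. It remains to compare the laws and the coefficients of the two models.

Apply (3.7), with $m+1$ in place of $m$, to the normalized truncated model at each horizon $p\le n$. Together with (4.2), this gives $\mathbb P(\hat Z_p<1/2)=O(\varepsilon)$. The two particle models can be coupled so that they agree unless, at some time $p<n$, a particle of the truncated model has $H_p>N$. By (4.1) and (4.2), this event has probability $O(\varepsilon)$. Therefore
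$$\|\mathbb P^N_{n,q}-\hat{\mathbb P}^N_{n,q}\|=O(\varepsilon),\qquad \mathbb P(Z_n<1/2)=O(\varepsilon_{n,m}(N)). \tag{4.3}$$

Let $\mathbf f$ be a forest of degree at most $c<m$. The measure $\Delta^{\mathbf f}-\hat\Delta^{\mathbf f}$ is nonnegative. Its mass is $\prod_i\eta_0(g_i)-\prod_i\eta_0(\hat g_i)$ for some integrable tree functions $g_i$ of degrees at most $c$. By Lemma 2.2 and (4.2), this mass is
$$O\big(\eta_0(u^{(N)}_{0,c})\big)=O(N^c\varepsilon).$$
Normalizing the truncated potentials multiplies $\hat\Delta^{\mathbf f}$ by $\hat\gamma_n(1)^{-r}=1+O(\varepsilon)$. So $N^{-c}\|\partial^c\mathbb P_{n,q}-\partial^c\hat{\mathbb P}_{n,q}\|=O(\varepsilon)$, and (1.5) follows. □

### 4.2. Coalescence probabilities

In Sections 4.2 and 4.3, the lower bounds concern genealogical versions. Fix $p<n$. For $k\le q$ and $A\subset E_p$, let $B_k(A)$ be the set of blocks whose first $k$ lines have the same label and whose first line is in $A$ at time $p$.

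In a forest of degree at most $c$, the $r$ terminal vertices descend from at least $r-c$ roots. So no $c+2$ of them share a root. Distinct roots have distinct labels almost everywhere, and hence
$$\partial^c\mathbb P_{n,q}(B_k(A))=0\qquad(c\le k-2). \tag{4.4}$$

Let $w_i$ be the conditional probability that $\xi_n^1$ descends from $\xi_p^i$, given the whole history before generation $n$. On extinction, put $w_i=0$. Conditional independence of the last generation gives
$$\mathbb P^N_{n,q}(B_k(A))\ge\mathbb E\sum_i1_A(\xi_p^i)w_i^k, \tag{4.5}$$
with equality when $p=0$.

PROOF OF (1.4). Take the genealogical version of the following model. The state space is $\{0,1\}$, the measures $\eta_0$ and $M_p(x,\cdot)$ are all Bernoulli with parameter $1/\lambda$, and $G_p(x)=\lambda x$. Then $\mu_{n,m}=\lambda^m+1-1/\lambda$.

The numbers $K_p$ of particles in state $1$ can be realized as independent binomial variables with mean $N/\lambda\ge n$. The population reaches time $n$ when $K_0,\dots,K_{n-1}$ are positive. This event has probability at least $1-ne^{-n}\ge1/2$.

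Given these numbers, two distinct lines merge at time $p$ with probability $1/K_p$. By Jensen's inequality, $\mathbb E(1/K_p\mid K_p>0)\ge\lambda/(2N)$. Taking $p=0$ in (4.5), we get
$$\mathbb E\sum_iw_i^2\ge\frac12\big(1-e^{-n\lambda/(2N)}\big)\ge\frac{n\lambda}{8N}.$$
Since $\sum_iw_i\le1$, Hölder's inequality gives $\mathbb E\sum_iw_i^{m+1}\ge(\mathbb E\sum_iw_i^2)^m$. By (4.4) and (4.5), the left-hand side equals $\mathcal R^N_{n,q,m}(B_{m+1}(E_0))$. □

**LEMMA 4.1.** *For every bounded function $\varphi\ge0$ on $E_p$, with the convention $\varphi^0=1$,*
$$N^{k-1}\mathbb P^N_{n,q}(B_k(A))\ge\mathbb P^N_{n,1}\big((1_A\varphi^{k-1})(x_p)\big)-2\eta_p(\varphi^k;A)-(\sup\varphi)^{k-1}\,\mathbb P(Z_p<1/2).$$

PROOF. For $y,z\ge0$ we have $y^k\ge z^{k-1}(y-z)$. Take $y=Nw_i$ and $z=\varphi(\xi_p^i)$, and sum over the particles in $A$. This gives
$$N^{k-1}\sum_i1_A(\xi_p^i)w_i^k\ge1_{\{Z_p\ge1/2\}}\Big(\sum_iw_i(1_A\varphi^{k-1})(\xi_p^i)-\eta_p^N(\varphi^k;A)\Big).$$
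On $\{Z_p\ge1/2\}$ we have $\eta_p^N\le2\gamma_p^N$. Taking expectations and using (4.5) proves the lemma. □

### 4.3. The lower bound

PROOF OF (1.6). The upper bound follows from (1.5), because $\varepsilon_{k,m}\le\varepsilon_{n,m}$ for $k\le n$.

Let $\rho=\max_{1\le k\le n}\|\mathcal R^N_{k,q,m}\|$. We prove that $\varepsilon_{n,m}=O(\rho)$ by induction on $n$, with $\varepsilon_{0,m}=0$. By the induction hypothesis, (4.3) and $Z_0=1$,
$$\varepsilon_{n-1,m}=O(\rho),\qquad \mathbb P(Z_p<1/2)=O(\rho)\quad(p<n). \tag{4.6}$$
Fix $p<n$ and write $g=h_{p,n}$.

*Step 1: large weights.* Apply Lemma 4.1 with $k=m$, a fixed set $A$, and $\varphi=(g\wedge\lambda)/4$. Let $N\to\infty$. By (1.5) and (4.4), the left-hand side tends to $\partial^{m-1}\mathbb P_{n,q}(B_m(A))$. By (1.5) and (4.3) with $m=1$, the right-hand side tends to $\eta_p(\varphi^{m-1}(g-2\varphi);A)$.

Since $g-2\varphi\ge g/2$, letting $\lambda\to\infty$ gives, for every measurable $A$,
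$$\partial^{m-1}\mathbb P_{n,q}(B_m(A))\ge2\cdot4^{-m}\eta_p(g^m;A).$$
Now choose $A=\{g>8N\}$. By (4.4), (4.1) and (4.6),
$$2\cdot4^{-m}N^{1-m}\eta_p(g^m;A)\le\mathbb P^N_{n,q}(B_m(A))+\rho\le2\cdot8^{-m}N^{1-m}\eta_p(g^m;A)+O(\rho).$$
It follows that
$$N^{1-m}\eta_p(g^m;g>8N)=O(\rho). \tag{4.7}$$
This holds for each $p<n$, and $H_{t,n}=H_{t,n-1}\vee h_{t,n}$. Combining it with (4.6) and (4.2), we obtain
$$\sum_{t<n}\eta_t(H_{t,n};H_{t,n}>8N)=O(\rho). \tag{4.8}$$

*Step 2: moderate weights.* By Lemma 3.3, $\mathbb P^N_{n,1}\ge9^{-n}\eta_n$ on the set of lines along which $H_{t,n}\le8N$ for all $t<n$. By (4.8), the other lines have $\eta_n$-measure $O(\rho)$.

Apply Lemma 4.1 with $k=m+1$, $A=E_p$ and $\varphi=9^{-n}(g\wedge N)/4$. By (4.4), its left-hand side is at most $N^m\rho$. Hence
$$N^m\rho\ge9^{-n}\eta_p(g\varphi^m)-2\eta_p(\varphi^{m+1})-O(N^m\rho)\ge\tfrac12\,9^{-n}\eta_p(g\varphi^m)-O(N^m\rho).$$
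So $N^{-m}\eta_p(g(g\wedge N)^m)=O(\rho)$.

*Step 3: conclusion.* We have
$$g^m(g\wedge N)\le8^mg(g\wedge N)^m+Ng^m1_{\{g>8N\}}.$$
Step 2 and (4.7) therefore give $N^{-m}\eta_p(g^m(g\wedge N))=O(\rho)$. Since $\eta_p(g^m(g\wedge1))>0$, this also shows that $N^{-m}=O(\rho)$. Finally,
$$\varepsilon_{n,m}\le\varepsilon_{n-1,m}+N^{-m}+N^{-m}\sum_{p<n}\eta_p\big(h_{p,n}^m(h_{p,n}\wedge N)\big)=O(\rho).\qquad\square$$

PROOF OF COROLLARY 1.5. Statement (i) means that $\mu_{n,m}<\infty$. For any model it implies (ii), by (1.5) with $m+1$ in place of $m$. Clearly (ii) implies (iii).

Assume (iii) for the genealogical version. Suppose that $\mu_{n,l-1}<\infty$ for some $1\le l\le m$, as is the case for $l=1$. By (1.5) and uniqueness of asymptotic expansions, $\alpha_{k,c}=\partial^c\mathbb P_{k,m+1}$ for $c<l$. So $\|\mathcal R^N_{k,m+1,l}\|=O(N^{-l})$ for all $k\le n$.

By (1.6), the sequence $N^l\varepsilon_{n,l}(N)$ is bounded. Monotone convergence gives $\mu_{n,l}<\infty$, and (i) follows by induction on $l$. □

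## 5. Consequences

We conclude with four applications.

- **Unbounded potentials over long horizons.** Let $\eta_0$ be Gaussian on the real line, let $M_p(x,\cdot)=\mathcal N(ax,1)$ with $|a|<1$, and let $G_p(x)\propto e^{bx}$. The measures $\eta_p$ are Gaussian, with means $\bar x_p$ and bounded variances. Each $h_{p,k}$ is the exponential of an affine function, with slope at most $B=|b|/(1-|a|)$ in absolute value. Hence $H_p(x)\le e^{B|x-\bar x_p|}$ and $\sup_n\mu_{n,m}<\infty$. For fixed $m$ and $q$, the remainder is $O((n/N)^m)$ uniformly in $n$ and $N$, also for the ancestral lines.

- **Expansions with infinite variance.** On $\{0\}\cup[1,\infty)$, take $G_p(z)\propto z$ and
$$M_p(z,\cdot)=z^{-1}\delta_z+(1-z^{-1})\delta_0\qquad(z\ge1),$$
with $0$ absorbing. Let $\eta_0$ be carried by $[1,\infty)$, with $\eta_0(z^{m+1})<\infty=\eta_0(z^{m+2})$. Then $H_p\le1\vee z$ and $\eta_p\le\eta_0$ on $[1,\infty)$. So $\mu_{n,m}\le1+\eta_0(z^{m+1})$, and (1.3) applies at every horizon. On the other hand, the forest on two lines that coalesces at each step has mass proportional to $\eta_0(z^{n+1})$. Thus $\mathbb EZ_n^2=\infty$ for every $N$ as soon as $n>m$, and the two-particle unnormalized measure of [10], Theorem 1.5, has infinite mass.

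- **Power tails.** Fix $n$, and suppose that $\sum_{p<n}\eta_p(H_p>t)\asymp t^{-1-\alpha}$ as $t\to\infty$, with $m-1<\alpha\le m$. For the genealogical version and $q>m$, the largest remainder in (1.6) has exact order $N^{-\alpha}$ when $\alpha<m$. It has exact order $N^{-m}\log N$ when $\alpha=m$.

- **Mean errors of order $2m$ from $m+1$ moments.** Assume that $\mu_{n,m}<\infty$, and let $|f|\le1$ with $\eta_n(f)=0$. In a forest of degree less than $m$, one of the first $2m$ indices is a singleton in every partition. Hence $\partial^c\mathbb P_{n,2m}(f^{\otimes2m})=0$ for $c<m$. By (1.1), inequality (1.3) then bounds $\mathbb E((\nu_n(f)/Z_n)^{2m};Z_n>0)$. The error of the last sampling step has $2m$th moment at most $C_mN^{-m}$. So, for $N\ge2m$,
$$\mathbb E\big(|\eta_n^N(f)|^{2m};Z_n>0\big)\le C_m(n/N)^m\mu_{n,m}.$$
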